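# Doubly Robust Inference on Weighted Treatment Effects in Factor-Augmented Panels with Several Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study large panels in which an outcome and several regressors depend nonparametrically on unobserved unit and time effects. The target is an average of unit-time-specific slopes with weights chosen by the researcher, so it is free of contamination bias. We assume bounded data, overlap, and independence across observations given the unobserved effects. We construct a polynomial-time estimator whose error is governed by the better of two factor approximations: one for the conditional moments of the regressors, and one for the conditional regression coefficients. The other object is unrestricted, and the researcher need not know which is which. If either object has summable singular values, then under standard sampling and non-degeneracy conditions the estimator is asymptotically normal at rate $\sqrt{\min(n,T)}$, with consistent standard errors. Summability is the sharp threshold. For $n=T$, if the singular values of both objects are only bounded in $\ell^p$ for some $p>1$, then no estimator is uniformly root-$n$ consistent.

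## 1 Introduction

Regressions with latent factors are widely used to control for unobserved heterogeneity in panels with $n$ units and $T$ periods. Juodis and Weidner (2026) gave this practice a justification that does not rest on a linear factor model. With one regressor and a growing number of factors, the estimators of Bai (2009) and Greenaway-McGrevy, Han and Sul (2012) converge to a variance-weighted average of unit-time-specific slopes.

Their paper leaves three problems open. With several regressors, each coefficient is contaminated by the effects of the others, as in Goldsmith-Pinkham, Hull and Kolesár (2024). No theory is given for weights that the researcher chooses. And approximation bias stands in the way of confidence intervals.

We treat the three problems together, for bounded data that satisfy overlap and are independent given the unobserved effects. Two objects determine how well a weighted average of slopes can be estimated. The first collects the conditional first and second moments of the regressors. The second collects the intercept and slopes in the conditional linear projection of the outcome. We show that a factor structure in *either one* is enough. If one of them has summable singular values, our estimator differs from the infeasible average of the true slopes by $o_P(\min(n,T)^{-1/2})$. The other needs no smoothness and no low-rank approximation. No condition on factor strength is used, and the unobserved effects need not be recoverable.

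For $n=T$ we also show that this is the exact boundary. Suppose the singular values of the two objects are bounded in $\ell^{p_1}$ and $\ell^{p_2}$. Then uniform root-$n$ estimation is possible if and only if $\min(p_1,p_2)\le 1$. On that side of the boundary, the optimal rate depends only on the smaller exponent, up to logarithmic factors.

The usual analysis of doubly robust estimators cannot deliver this, because it bounds the bias by a product of two root mean squared errors. We instead bound it by the nuclear norm of one error times the spectral norm of the other. The difficulty is that each observation has its own nuisance parameter and is seen once. We need predictions of an arbitrary matrix that are accurate in spectral norm and never use the entry being predicted. We obtain them by visiting the observations one at a time and choosing each prediction to offset the imbalance accumulated so far. The predictions are generally inconsistent entry by entry, yet they remove the leading bias under either condition.

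Earlier work on inference with two-way heterogeneous slopes assumes additive or finite factor structures (Keane and Neal, 2020; Lu and Su, 2023; Chernozhukov, Hansen, Liao and Zhu, 2019). For discrete treatments, Feng (2020), Abadie, Agarwal, Dwivedi and Shah (2024), and Deaner, Hsiang and Zeleneev (2026) develop doubly robust estimators whose inference requires convergence rates for both nuisance objects. Beyhum and Mugnier (2025) and Freeman and Kristensen (2026) obtain $\sqrt{nT}$ inference on a common slope, using smoothness in both equations and proxies for the unobserved effects. Closest in method is Armstrong, Weidner and Zeleneev (2022). They pair a nuclear-norm error bound with spectrally balanced weights, for a common slope and finitely many factors in the outcome equation.

We also borrow ideas from outside panel data. Bradic, Chernozhukov, Newey and Zhu (2019) found an analogous either-or boundary for approximately sparse models with observed controls. Hirshberg and Wager (2021) balance weights against an outcome class, and Kim, Kern, Goldwasser, Kreuter and Reingold (2022) balance outcome predictions against a propensity class. Our sequential rule combines defensive forecasting (Blackwell, 1956; Vovk, Takemura and Shafer, 2005) with the random fill-in used in online learning (Cesa-Bianchi and Shamir, 2011; Rakhlin, Shamir and Sridharan, 2012). The main lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

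Section 2 defines the estimand. Section 3 presents the estimator and the main results. Section 4 covers failure of overlap, serial dependence and computation, and Section 5 concludes. Proofs are in the Appendix.

*Notation.* A cell is a pair $e=(i,t)$. Let $N=nT$, $m=\min(n,T)$ and $\bar n=\max(n,T)$, and let $|\cdot|$ be the Euclidean norm. An array $H=(H_e)$ with vector or matrix entries has scalar components $H^j$, each an $n\times T$ matrix with singular values $\sigma_r(H^j)$. We write $\|H\|$ and $\|H\|_1$ for the sums of the spectral and nuclear norms of the components, and $\|H\|_2^2=\sum_e|H_e|^2$. Thus $|\langle G,H\rangle|\le\|G\|_1\|H\|$. Constants $C$ may change from line to line.

## 2 Weighted average treatment effects with several regressors

### 2.1 Setup and estimand

We observe $Y_{it}\in\mathbb R$ and $X_{it}\in\mathbb R^K$, with $K$ fixed, generated as

$$
Z_{it}=(Y_{it},X_{it}')'=g(U_i,V_t,\varepsilon_{it}).
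$$

The function $g$ is unknown and its arguments are unobserved. Unless stated otherwise, all probabilities are conditional on $(U,V)=((U_i),(V_t))$. Let $S_e=(1,X_e')'$ and

$$
M_e=\mathbb E(S_eS_e'\mid U,V),\qquad \gamma_e=M_e^{-1}\,\mathbb E(S_eY_e\mid U,V).
$$

The last $K$ entries of $\gamma_e$ form the vector $\beta_e$ of conditional projection slopes studied by Juodis and Weidner (2026). The conditional mean of $Y_e$ need not be linear in $X_e$. If $X_e$ indicates mutually exclusive treatments that are unconfounded given $(U_i,V_t)$, then $\beta_e$ is the vector of conditional average treatment effects.

**Assumption 1.** For known constants $L\ge1$ and $c\in(0,1]$:

1. The $Z_e$ are independent across cells, given $(U,V)$.
2. $|S_e|\le L$ and $|Y_e|\le L$.
3. The smallest eigenvalue of every $M_e$ is at least $c$.

The last condition is overlap. The researcher chooses vectors $\ell_e$ with $|\ell_e|\le1$, which are non-random given $(U,V)$. The estimand is

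$$
\theta_{nT}=\frac1N\sum_e\ell_e'\gamma_e .
$$

Let $\iota$ be the unit vector that selects the first slope. The choice $\ell_e=w_e\iota$ gives $N^{-1}\sum_e w_e\beta_{e,1}$, which involves no other slope. The leading case is $w_e=1$.

### 2.2 Conditions on means and their limitations

The factor conditions of Juodis and Weidner (2026) concern conditional means only. Under such conditions, contamination cannot be removed by any method.

**Proposition 1 (Conditional means are not enough).** *Let $K=2$. For every $n$, $T$ and every estimator, there is a design satisfying Assumption 1 with $L=\sqrt3$ and $c=1/2$ such that:*

1. *the conditional means of $Y_e$ and $X_e$ are zero;*
2. *$\beta_{e,1}$ is the same in all cells, and equals $1/4$ or $-1/4$;*
3. *the estimator has the correct sign with probability at most $1/2$.*

We therefore work with the following two conditions, which parallel their conditions on the regressor and on the outcome equation:

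- **(a)** the components of $M$ are approximately of low rank;
- **(b)** the components of $\gamma$ are approximately of low rank.

For mutually exclusive treatments, (a) is a condition on the propensity scores alone. We measure the quality of the approximation by

$$
\mathcal R(H)=\frac1m+\frac1{\sqrt m}\sum_j\sum_r\min\left\{\frac1{\sqrt m},\ \frac{\sigma_r(H^j)}{\sqrt N}\right\}.
$$

## 3 Estimation and inference

### 3.1 The sequential balancing estimator

Let $\omega_e=M_e^{-1}\ell_e$. Both $\omega_e$ and $\gamma_e$ lie in the centered ball $\mathbb B\subset\mathbb R^{K+1}$ of radius $\rho=L^2/c$. Given guesses $\hat\omega_e,\hat\gamma_e\in\mathbb B$, define two residuals and the usual orthogonal score:

$$
\xi_e=\ell_e-S_eS_e'\hat\omega_e,\qquad
\eta_e=S_e(Y_e-S_e'\hat\gamma_e),\qquad
\psi_e=\ell_e'\hat\gamma_e+\hat\omega_e'\eta_e. \tag{1}
$$

What is new is the choice of the guesses.

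**Step 1: pilot estimates.** Assign each cell to a set $I$ by an independent fair coin. Let $\mathbb M$ be the set of symmetric matrices with eigenvalues in $[c,L^2]$. Let $\lambda=C_0\sqrt{\bar n}$, where $C_0$ is a sufficiently large constant depending only on $(K,L,c)$. Solve the convex programs

$$
\tilde\gamma\in\operatorname*{argmin}_{G:\ G_e\in\mathbb B}\ \sum_{e\notin I}(Y_e-S_e'G_e)^2+\lambda\|G\|_1,
\qquad
\tilde M\in\operatorname*{argmin}_{G:\ G_e\in\mathbb M}\ \sum_{e\notin I}|S_eS_e'-G_e|^2+\lambda\|G\|_1,
$$

over full $n\times T$ arrays $G$. Set $\tilde\omega_e=\tilde M_e^{-1}\ell_e$.

**Step 2: balancing.** Visit the cells of $I$ in a fixed order. At cell $e$, choose $(\hat\omega_e,\hat\gamma_e)$ before looking at $Z_e$, and then record

$$
A_e=\xi_e,\qquad B_e=\tilde M_e^{-1}\eta_e\tilde\omega_e',\qquad
a_e=(\hat\gamma_e-\tilde\gamma_e)'\xi_e,\qquad b_e=(\hat\omega_e-\tilde\omega_e)'\eta_e .
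$$

These arrays are zero outside $I$. The aim is to keep the total imbalance

$$
\Phi=\|A\|+\|B\|+\frac1{\sqrt m}\Big|\sum_ea_e\Big|+\frac1{\sqrt m}\Big|\sum_eb_e\Big|
$$

small. Write $\Phi=\sum_j\nu_j(\Xi^j)$, where $\Xi^j$ runs over the scalar components of $(A,B,a,b)$ and $\nu_j$ is the corresponding seminorm. All entries are bounded in absolute value by a known constant $\kappa=\kappa(L,c)$.

Let $\Xi^j_{e,\pm}$ be the matrix that has the recorded entries at the visited cells, $\pm\kappa$ at cell $e$, independent random signs times $\kappa$ at the remaining cells of $I$, and zeros elsewhere. Averaging over these signs, define the price

$$
q_e^j=\frac1{2\kappa}\,\mathbb E_{\rm signs}\big[\nu_j(\Xi^j_{e,+})-\nu_j(\Xi^j_{e,-})\big]. \tag{2}
$$

Arrange the prices as $(q_e^A,q_e^B,q_e^a,q_e^b)$, conformably with $(A_e,B_e,a_e,b_e)$. Then $\sum_jq_e^j\Xi_e^j=P_e'\xi_e+Q_e'\eta_e$, where

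$$
P_e=q_e^A+q_e^a(\hat\gamma_e-\tilde\gamma_e),\qquad
Q_e=\tilde M_e^{-1}q_e^B\tilde\omega_e+q_e^b(\hat\omega_e-\tilde\omega_e).
$$

Choose $(\hat\omega_e,\hat\gamma_e)\in\mathbb B^2$ such that

$$
\hat\omega_e'P_e=\rho|P_e|,\qquad \hat\gamma_e'Q_e=\rho|Q_e|. \tag{3}
$$

Each guess thus maximizes a linear function on $\mathbb B$ whose coefficients depend continuously on the other guess. A solution exists by Kakutani's theorem, and we take the lexicographically smallest.

**Step 3: averaging.** Repeat Steps 1 and 2 with $I$ and its complement exchanged, and set

$$
\hat\theta=\frac1N\sum_e\psi_e .
$$

No number of factors has to be selected.

### 3.2 Results conditional on $U$ and $V$

**Theorem 1 (Doubly robust error bound).** *Under Assumption 1, for all $n$ and $T$,*

$$
\mathbb E\,|\hat\theta-\theta_{nT}|\le C\,\min\{\mathcal R(M),\ \mathcal R(\gamma)\},
$$

*where $C$ depends only on $(K,L,c,C_0)$.*

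To read the bound, say that $H\in\mathcal S_p$ if every component satisfies $\sum_r(\sigma_r(H^j)/\sqrt N)^p\le1$. Replacing the bound 1 by another constant affects only constants. Every bounded array is in $\mathcal S_2$ after rescaling. Theorem 1 gives the following rates.

| Condition on $M$ or on $\gamma$ | Order of the error bound |
|---|---|
| Components of rank at most $R$, with $R\ge1$ | $R/m$ |
| $\mathcal S_p$ with $0<p\le1$ | $m^{p/2-1}$ |
| $\mathcal S_p$ with $1\le p\le2$ | $m^{1/2-1/p}$ |

For fixed $R$ and $n\asymp T$, the first row is the parametric rate $(nT)^{-1/2}$. It applies, for example, when the propensity scores follow a finite factor model and the bounded potential outcomes are arbitrary.

Two further points are worth noting. The weights $\ell_e$ need no factor structure. And under (a), the condition concerns $M$ itself, so nothing is assumed about the singular values of the inverse array $(M_e^{-1})$.

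### 3.3 Inference under low-level assumptions

In this subsection probabilities are unconditional, and the target is $\theta=\mathbb E(\ell_e'\gamma_e)$. A bounded function $h(u,v)$ has an expansion $\sum_rs_r\phi_r(u)\chi_r(v)$, with factors that are orthonormal under the laws of $U_i$ and $V_t$. We call $h$ *summable* if $\sum_rs_r<\infty$.

For standard errors, let $\tilde\psi_e$ be the score (1) evaluated at the pilots from the half of the sample that excludes $e$. Let $\hat\Omega_U$ be the sample variance of its $n$ unit averages. Let $\hat\Omega_V$ be the Bartlett long-run variance estimator, with $\lfloor m^{1/8}\rfloor$ lags, for its $T$ period averages.

**Theorem 2 (Doubly robust inference).** *Let Assumption 1 hold almost surely, and assume:*

1. *The $U_i$ are i.i.d., the $\varepsilon_{it}$ are i.i.d., and $(V_t)$ is strictly stationary and $\alpha$-mixing with summable coefficients. The three collections are independent, and the observed weights have the form $\ell_e=\ell(U_i,V_t)$.*
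2. *As functions of $(U_i,V_t)$, either all components of $M_e$ or all components of $\gamma_e$ are summable.*
3. *$m(\Omega_U/n+\Omega_V/T)$ is bounded away from zero. Here $\Omega_U$ is the variance of $\mathbb E(\ell_e'\gamma_e\mid U_i)$, and $\Omega_V$ is the long-run variance of $\mathbb E(\ell_e'\gamma_e\mid V_t)$.*

*Then, as $n,T\to\infty$, we have $\hat\theta=\theta_{nT}+o_P(m^{-1/2})$ and*

$$
\frac{\hat\theta-\theta}{(\hat\Omega_U/n+\hat\Omega_V/T)^{1/2}}\ \to_d\ \mathcal N(0,1).
$$

The limit law is the one a researcher would obtain by observing and averaging the true coefficients. The same confidence interval is valid under (a) and under (b).

Condition 2 places no limit on the dimension of the unobserved effects. It also follows from the degree of smoothness used by Juodis and Weidner (2026), imposed on $M$ or on $\gamma$. To see this, let $U_i$ lie in a cube in $\mathbb R^{d_U}$, and let $h(\cdot,v)$ have uniformly bounded derivatives up to order $s$. Piecewise Taylor approximation gives $\sum_{r>R}s_r^2\le CR^{-2s/d_U}$. Hence $s_r\le Cr^{-1/2-s/d_U}$, which is summable when $s>d_U/2$. Smoothness in $v$ alone works equally well.

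Condition 3 excludes the degenerate cases discussed by Menzel (2021). Theorem 1 still applies in those cases, but we do not claim normality there.

### 3.4 Lower bounds

**Theorem 3 (Sharpness).** *Let $n=T$ and $\ell_e=\iota$. Consider designs satisfying Assumption 1 with $L=\sqrt{K+1}$ and $c=1/2$. In each part below there is a constant $c'>0$ such that the bound holds for all large $n$ and every estimator $\check\theta$.*

1. *For $0<p<2$,*
$$
\sup_{M\in\mathcal S_p\text{ and }\gamma\in\mathcal S_p}\mathbb P\left(|\check\theta-\theta_{nT}|\ge c'\,\frac{n^{p/2-1}}{(\log n)^4}\right)\ge\frac13 .
$$
*The same bound holds for $\theta$, over models with i.i.d. $U_i$ and $V_t$ in which every component of $M$ and $\gamma$ satisfies $\sum_rs_r^p\le1$.*

2. *For $1\le p\le2$,*
$$
\sup_{M\in\mathcal S_p}\mathbb P\left(|\check\theta-\theta_{nT}|\ge c'\,n^{1/2-1/p}\right)\ge\frac13 .
$$
*The same bound holds for the supremum over $\gamma\in\mathcal S_p$.*

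When one object lies in $\mathcal S_p$ and the other is unrestricted, $\hat\theta$ is therefore minimax optimal up to a constant for $1\le p\le2$, and up to logarithms for $p<1$. It achieves this without knowing $p$.

Now suppose $M\in\mathcal S_{p_1}$ and $\gamma\in\mathcal S_{p_2}$, and let $p=\min(p_1,p_2)$. The classes $\mathcal S_p$ are nested. If $p\le1$, Theorems 1 and 3 show that the minimax rate for $\theta_{nT}$ is $n^{p/2-1}$ up to logarithms, and is at most of order $n^{-1/2}$. If $p>1$, the rate $n^{-1/2}$ is unattainable. This is the boundary stated in the introduction.

## 4 Discussion and Extensions

### 4.1 Failure of overlap

Variance weights have the advantage of not requiring overlap. With several regressors, this advantage can be kept by weighting with the generalized variance:

$$
\theta^{\det}_{nT}=\frac{\sum_ew_e\beta_{e,1}}{\sum_ew_e},\qquad w_e=\det{\rm Var}(X_e\mid U,V)=\det M_e .
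$$

Cells with $w_e=0$ are omitted. This estimand is a convex average of the first slope alone. For $K=1$ it is the conditional estimand of Juodis and Weidner (2026). Determinants play a related role in Graham and Powell (2012).

Let $F(M)={\rm adj}(M)\iota$, which is a polynomial in $M$. Compute $\tilde M$ as in Step 1, with $c=0$. In Step 2, balance only the spectral norms of the arrays

$$
B_e^{jl}=\partial_{jl}F(\tilde M_e)'(S_eY_e-\hat\mu_e).
$$

With prices (2), set $Q_e=\sum_{j,l}q_e^{jl}\partial_{jl}F(\tilde M_e)$ and $\hat\mu_e=L^2Q_e/|Q_e|$, taking $\hat\mu_e=0$ if $Q_e=0$. After treating both halves of the sample, let

$$
\hat\tau_Y=\frac1N\sum_e\Big[F(\tilde M_e)'S_eY_e+\sum_{j,l}(S_eS_e'-\tilde M_e)_{jl}\,\partial_{jl}F(\tilde M_e)'\hat\mu_e\Big].
$$

Define $\hat\tau_X$ in the same way, with $X_{e,1}$ in place of $Y_e$.

**Theorem 4 (No contamination without overlap).** *Let parts 1 and 2 of Assumption 1 hold. Suppose that $N^{-1}\sum_ew_e$ is bounded away from zero and $\mathcal R(M)\to0$. Then*

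$$
\hat\tau_Y/\hat\tau_X=\theta_{nT}^{\det}+O_P(\mathcal R(M)).
$$

This result uses condition (a) only. We make no claim under (b), because the weights now depend on $M$.

### 4.2 Serial dependence

Suppose that, given $(U,V)$, units are independent and each series is $\beta$-mixing with coefficients at most $\varpi(\cdot)$. Split the periods by their residue modulo $J\le T$. Apply the estimator to each subpanel, and average the results in proportion to subpanel size.

**Corollary 1.** *With this dependence condition in place of part 1 of Assumption 1, the expected absolute error of the averaged estimator is at most*

$$
C\big(J\min\{\mathcal R(M),\mathcal R(\gamma)\}+N\varpi(J)\big).
$$

Under geometric mixing one can take $J$ of order $\log N$. The error is then $o_P(m^{-1/2})$, provided that either object is in $\mathcal S_p$ for some $p<1$ and $\bar n$ grows at most polynomially in $m$.

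### 4.3 Computation

For fixed $K$, the estimator can be implemented in randomized polynomial time without changing the bounds. Three approximations are involved.

- The convex programs need only be solved to additive error one.
- The integrand in (2), after division by $2\kappa$, lies in $[-1,1]$. Hence $N^2$ simulation draws give each price with expected error at most $1/N$.
- A grid of mesh $N^{-2}$ on $\mathbb B^2$ contains a point that solves (3) up to $CN^{-2}$.

The proof of Theorem 1 covers these approximations.

## 5 Conclusions

For bounded and conditionally independent data with overlap, averages of heterogeneous slopes can be estimated with weights chosen by the researcher and with any fixed number of regressors. Under the sampling and non-degeneracy conditions of Theorem 2, normal inference requires a summable factor structure in only one of the two nuisance objects. In square panels, no weaker $\ell^p$ condition gives uniform root-$n$ estimation, even when it is imposed on both.

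Several limits remain. Our boundedness and dependence assumptions are stronger than those under which Juodis and Weidner (2026) prove consistency, and lagged outcomes are excluded. The lower bounds are for $n=T$ and leave a logarithmic gap when $p<1$. The algorithm is polynomial but costly, and we have not studied its finite-sample performance.

## References

Abadie, A., A. Agarwal, R. Dwivedi and A. Shah (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.

Armstrong, T., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

Beyhum, J. and M. Mugnier (2025). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

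Bradic, J., V. Chernozhukov, W. Newey and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cesa-Bianchi, N. and O. Shamir (2011). Efficient online learning via randomized rounding. *NeurIPS*.

Chernozhukov, V., C. Hansen, Y. Liao and Y. Zhu (2019). Inference for heterogeneous effects using low-rank estimation of factor slopes. arXiv:1812.08089.

Deaner, B., C.-W. Hsiang and A. Zeleneev (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

Goldsmith-Pinkham, P., P. Hull and M. Kolesár (2024). Contamination bias in linear regressions. *American Economic Review* 114.

Graham, B. and J. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80.

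Greenaway-McGrevy, R., C. Han and D. Sul (2012). Asymptotic distribution of factor augmented estimators for panel regression. *Journal of Econometrics* 169.

Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Ibragimov, I. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7.

Juodis, A. and M. Weidner (2026). Factor-augmented panel regressions and variance-weighted treatment effects. arXiv:2604.18078.

Keane, M. and T. Neal (2020). Climate change and U.S. agriculture: Accounting for multidimensional slope heterogeneity in panel data. *Quantitative Economics* 11.

Kim, M., C. Kern, S. Goldwasser, F. Kreuter and O. Reingold (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS* 119.

Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20.

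Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the AMS* 133.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lu, X. and L. Su (2023). Uniform inference in linear panel data models with two-dimensional heterogeneity. *Journal of Econometrics* 235.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89.

Rakhlin, A., O. Shamir and K. Sridharan (2012). Relax and randomize: From value to algorithms. *NeurIPS*.

Vovk, V., A. Takemura and G. Shafer (2005). Defensive forecasting. *AISTATS*.

Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.

# Appendix

## A Proofs

### A.1 Auxiliary lemmas

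The letter $\zeta$ denotes independent random signs. We use three standard results.

- **(F1)** An $n\times T$ matrix with independent centered entries bounded by one has expected spectral norm at most $C\sqrt{\bar n}$ (Latała, 2005).
- **(F2)** If the functions $f_e$ are 1-Lipschitz, then $\mathbb E\sup_D\sum_e\zeta_ef_e(D_e)\le\sqrt2\,\mathbb E\sup_D\sum_{e,j}\zeta_{ej}D_e^j$ (Maurer, 2016).
- **(F3)** Let $W=\sup_D\sum_e\varphi_{e,D}(O_e)$ with independent $O_e$. Suppose that, for every $D$, the squared lengths of the ranges of the $\varphi_{e,D}$ sum to at most $v$. Then $\mathbb P(W>\mathbb EW+x)\le \exp(-x^2/(4v))$ (Wainwright, 2019, Theorem 3.26).

The first lemma follows the usual analysis of matrix completion, as in Klopp (2014).

**Lemma 1 (Pilots).** *Under Assumption 1, for $H=M$ and for $H=\gamma$,*

$$
\mathbb E\left[\frac{\|\tilde H-H\|_2^2}{N}+\frac{\|\tilde H-H\|_1}{\sqrt{Nm}}\right]\le C\,\mathcal R(H).
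$$

*For $H=M$, the bound also holds with $c=0$.*

**Proof.** Let $f_e(\delta)$ be $\mathbf 1\{e\notin I\}$ times the change in the squared loss of cell $e$ when $H_e$ is replaced by $H_e+\delta$. These random functions are independent, vanish at zero, and are $C$-Lipschitz on the feasible set. We have $\mathbb Ef_e(\delta)=\delta'M_e\delta/2$ for $H=\gamma$, and $\mathbb Ef_e(\delta)=|\delta|^2/2$ for $H=M$. In both cases $\mathbb Ef_e(\delta)\ge c_1|\delta|^2$ with $c_1>0$.

Let $W(x)$ be the supremum of $\sum_e(\mathbb Ef_e-f_e)(D_e)$ over all $D$ with $H+D$ feasible and $\|D\|_1\le x$. Symmetrization, (F2) and (F1) give $\mathbb EW(x)\le Cx\sqrt{\bar n}$. The squared ranges sum to at most $C\|D\|_2^2\le Cx^2$. By (F3), $W(x)\le Cx\sqrt{\bar n}$ except with probability $\exp(-\bar n)$.

Every feasible $D$ has $\|D\|_1\le CN$. Take a union bound over $x=1,2,4,\ldots$ up to this value, and choose $C_0$ large. Except with probability $C\log(2N)\exp(-\bar n)\le C/m$,

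$$
\sum_e(\mathbb Ef_e-f_e)(D_e)\le\frac\lambda2(1+\|D\|_1)\quad\text{for all feasible }D.
$$

On this event, optimality of $\tilde H$ gives, for $D=\tilde H-H$,

$$
c_1\|D\|_2^2+\frac\lambda2\|D\|_1\le\frac\lambda2+\lambda\big(\|H\|_1-\|H+D\|_1+\|D\|_1\big). \tag{4}
$$

Fix a component and an integer $R\ge0$. Let $D''$ be the projection of $D^j$ off the leading $R$ left and right singular vectors of $H^j$, and let $D'=D^j-D''$. Then $D'$ has rank at most $2R$. The nuclear norm is additive on $D''$ and the rank-$R$ truncation of $H^j$. The triangle inequality therefore gives

$$
\|H^j\|_1-\|H^j+D^j\|_1+\|D^j\|_1\le2\sqrt{2R}\,\|D^j\|_2+2\sum_{r>R}\sigma_r(H^j).
$$

Take $R=R_j$, the number of singular values of $H^j$ above $\sqrt{\bar n}$. Substituting in (4) and applying Young's inequality yields

$$
\|D\|_2^2+\lambda\|D\|_1\le C\Big(\lambda+\sum_j\Big[\lambda^2R_j+\lambda\sum_{r>R_j}\sigma_r(H^j)\Big]\Big)\le CN\mathcal R(H).
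$$

Divide by $N$ and use $\lambda/N=C_0/\sqrt{Nm}$. On the exceptional event the quantity in the lemma is bounded by a constant, so that event contributes at most $C/m$. ∎

**Lemma 2 (Balancing).** *Let $\nu_j$ be finitely many seminorms. Let $\Xi^j$ be arrays that vanish outside $I$, have entries in $[-\kappa,\kappa]$, and are revealed one cell at a time. Define prices by (2), and let $\zeta_I$ have random signs on $I$ and zeros elsewhere. Then, for every realization,*

$$
\sum_j\nu_j(\Xi^j)\le\kappa\sum_j\mathbb E_{\rm signs}\,\nu_j(\zeta_I)+\sum_{e\in I}\sum_jq_e^j\Xi_e^j .
$$

**Proof.** Fix $j$ and $e$. Let $\varphi_e(x)$ be the average of $\nu_j$ when earlier cells hold their recorded values, cell $e$ holds $x$, and later cells hold random signs times $\kappa$. The function $\varphi_e$ is convex, so on $[-\kappa,\kappa]$ it lies below its chord:

$$
\varphi_e(\Xi_e^j)\le\tfrac12\big[\varphi_e(\kappa)+\varphi_e(-\kappa)\big]+q_e^j\Xi_e^j .
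$$

The left side is the average of $\nu_j$ just after cell $e$ is recorded. The first term on the right is the same average just before. Summing over $e$ telescopes, and summing over $j$ gives the claim. ∎

### A.2 Proof for Section 2

**Proof of Proposition 1.** For a sign array $(\zeta_e)$ and $\beta=\pm1/4$, give $(X_{e,1},X_{e,2},Y_e)\in\{\pm1\}^3$ the probabilities

$$
\tfrac18\big(1+\tfrac12\zeta_ex_1x_2\big)\big(1+\beta y(x_1-2\zeta_ex_2)\big)
=\tfrac18\big(1+\tfrac12\zeta_ex_1x_2-\tfrac32\beta\zeta_eyx_2\big).
$$

The means are zero, the eigenvalues of $M_e$ are at least $1/2$, and $\beta_{e,1}=\beta$. Averaging over independent uniform signs $\zeta_e$ gives the uniform distribution for both values of $\beta$. The probability of a correct sign, averaged over $\beta$ and $\zeta$, is therefore at most $1/2$. Some fixed pair $(\beta,\zeta)$ does no better than this average. ∎

### A.3 Proofs for Section 3

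**Proof of Theorem 1.** The two halves of the sample are symmetric, so we treat $I$. Let $\mathcal G$ be generated by the split and the data outside $I$. Let $\mathbb E_e$ denote expectation given $\mathcal G$ and the cells visited before $e$. The guesses and prices at $e$ are known under this conditioning, while $Z_e$ keeps its original law.

*Step 1: the imbalance is small.* If $P_e\ne0$, then (3) forces $\hat\omega_e=\rho P_e/|P_e|$, and so

$$
\mathbb E_e(P_e'\xi_e)=P_e'\ell_e-\rho\,\frac{P_e'M_eP_e}{|P_e|}\le(1-\rho c)|P_e|\le0 .
$$

If $P_e=0$, the left side is zero. In the same way, $\mathbb E_e(Q_e'\eta_e)\le(L^2-\rho c)|Q_e|=0$. Lemma 2, (F1) and $\mathbb E|\sum_{e\in I}\zeta_e|\le\sqrt N$ now give

$$
\mathbb E(\Phi\mid\mathcal G)\le C\sqrt{\bar n}. \tag{5}
$$

*Step 2: the bound in terms of $\gamma$.* Expanding (1) gives

$$
\psi_e-\ell_e'\gamma_e=a_e+(\tilde\gamma_e-\gamma_e)'A_e+\hat\omega_e'S_e(Y_e-S_e'\gamma_e).
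$$

The last term is a bounded martingale difference, so its sum has expected absolute value at most $C\sqrt N$. The sum of the other two terms is at most $(\sqrt m+\|\tilde\gamma-\gamma\|_1)\Phi$ in absolute value. The pilot is $\mathcal G$-measurable, so (5) and Lemma 1 give

$$
\frac1N\,\mathbb E\Big|\sum_{e\in I}(\psi_e-\ell_e'\gamma_e)\Big|
\le\frac C{\sqrt N}+C\,\frac{\mathbb E\|\tilde\gamma-\gamma\|_1}{\sqrt{Nm}}\le C\mathcal R(\gamma).
$$

*Step 3: the bound in terms of $M$.* We also have

$$
\psi_e-\ell_e'\gamma_e=b_e+(\tilde\omega_e-\omega_e)'\eta_e+\big[\omega_e'\eta_e+\ell_e'(\hat\gamma_e-\gamma_e)\big].
$$

Since $\mathbb E_e\eta_e=M_e(\gamma_e-\hat\gamma_e)$, the bracket is a bounded martingale difference. Next,

$$
\tilde\omega_e-\omega_e=\tilde M_e^{-1}(M_e-\tilde M_e)\omega_e
=\tilde M_e^{-1}(M_e-\tilde M_e)\tilde\omega_e+O(|M_e-\tilde M_e|^2).
$$

It follows that

$$
\sum_{e\in I}(\tilde\omega_e-\omega_e)'\eta_e=\langle M-\tilde M,B\rangle+O(\|M-\tilde M\|_2^2).
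$$

Arguing as in Step 2,

$$
\frac1N\,\mathbb E\Big|\sum_{e\in I}(\psi_e-\ell_e'\gamma_e)\Big|
\le\frac C{\sqrt N}+C\,\mathbb E\left[\frac{\|\tilde M-M\|_1}{\sqrt{Nm}}+\frac{\|\tilde M-M\|_2^2}N\right]\le C\mathcal R(M).
$$

Both bounds hold for the same estimator, which proves the theorem.

*Step 4: the approximations of Section 4.3.* An optimization error of one adds a constant to (4), which does not affect Lemma 1. Simulated prices add at most $C/N$ per cell to the expected bound in Lemma 2.

Finally, suppose (3) holds up to an error $\epsilon$. For $P_e\neq0$ we then have $\big|\hat\omega_e-\rho P_e/|P_e|\big|^2\le2\rho\epsilon/|P_e|$. Since $|P_e|\le C$, this gives $\mathbb E_e(P_e'\xi_e)\le C\sqrt\epsilon$, and the same argument applies to $Q_e$. With $\epsilon=CN^{-2}$ the errors sum to a constant, so (5) is unchanged. ∎

**Proof of Theorem 2.**

*Step 1: equivalence with the infeasible average.* Let $H^j$ be sampled from a summable function with singular values $s_r$. The first $R$ terms of its expansion give a matrix of rank at most $R$. By Cauchy–Schwarz, the remainder has expected nuclear norm at most $\sqrt N\sum_{r>R}s_r$. Hence

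$$
\mathbb E\sum_r\min\left\{\frac1{\sqrt m},\frac{\sigma_r(H^j)}{\sqrt N}\right\}\le\frac R{\sqrt m}+\sum_{r>R}s_r .
$$

Let $m\to\infty$ and then $R\to\infty$. This shows that $\mathbb E\mathcal R(H)=o(m^{-1/2})$ for the summable object. Theorem 1 gives $\hat\theta-\theta_{nT}=o_P(m^{-1/2})$.

*Step 2: normality.* Write

$$
\ell_e'\gamma_e-\theta=h_U(U_i)+h_V(V_t)+h_{UV}(U_i,V_t),
$$

where $h_U$ and $h_V$ are the centered conditional means. All three functions are bounded.

Given $V$, the rows of $h_{UV}$ are independent and centered. Given $U_i$, each row is centered and has summable autocovariances, by the covariance inequality for bounded mixing variables. The average of $h_{UV}$ therefore has variance $O(1/N)$.

The sums $n^{-1/2}\sum_ih_U(U_i)$ and $T^{-1/2}\sum_th_V(V_t)$ are independent. They converge to $\mathcal N(0,\Omega_U)$ and $\mathcal N(0,\Omega_V)$. For the second we use the central limit theorem for bounded stationary sequences with summable $\alpha$-mixing coefficients (Ibragimov, 1962). Condition 3 and Step 1 now give the stated limit with the true variances in the denominator.

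*Step 3: standard errors.* Given the pilots for a half of the sample, its scores $\tilde\psi_e$ are independent and bounded, with means

$$
\ell_e'\gamma_e+(\tilde\omega_e-\omega_e)'M_e(\gamma_e-\tilde\gamma_e).
$$

The square of the second term is at most $C\min\{|\tilde M_e-M_e|^2,|\tilde\gamma_e-\gamma_e|^2\}$. By Lemma 1 and Steps 1 and 2, the unit averages of $\tilde\psi$ estimate $\theta+h_U(U_i)$ with average mean squared error $O(m^{-1/2})$. The same holds for the period averages and $\theta+h_V(V_t)$.

Thus $\hat\Omega_U\to_P\Omega_U$. Also, $\hat\Omega_V$ differs from the Bartlett estimator based on $h_V(V_t)$ by $O_P(m^{1/8}m^{-1/4})$. Each sample autocovariance in the latter has root mean squared error $O(m^{1/16}T^{-1/2})$, and there are $O(m^{1/8})$ of them. Since the true autocovariances are summable, $\hat\Omega_V\to_P\Omega_V$. By condition 3, the ratio of the estimated to the true standard error tends to one. ∎

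**Proof of Theorem 3.** Let all regressors other than the first be independent random signs. For $|h_X|,|h_Y|\le1/2$, give $(X_{e,1},Y_e)\in\{\pm1\}^2$ the probabilities

$$
\tfrac14(1+h_Xx+h_Yy). \tag{6}
$$

Assumption 1 holds, and the only non-constant components of $M$ equal $h_X$. The intercept and first slope are

$$
\frac{h_Y}{1-h_X^2}\qquad\text{and}\qquad-\frac{h_Xh_Y}{1-h_X^2},
$$

and the other slopes are zero. We repeatedly use a consequence of Hölder's inequality. If a matrix has rank at most $R$ and entries bounded by $\delta$, then

$$
\sum_r(\sigma_r/\sqrt N)^p\le R^{1-p/2}\delta^p. \tag{7}
$$

*Part 2.* Let $\delta=n^{1/2-1/p}/2$. Take $(h_X,h_Y)=(\delta\zeta_e,\pm\zeta_e/2)$ for the first supremum, and $(h_X,h_Y)=(\zeta_e/2,\pm\delta\zeta_e)$ for the second. By (7), the relevant array is in $\mathcal S_p$. Averaging over $\zeta$ makes the data uniform for either choice of $\pm$. The two values of $\theta_{nT}$ differ by at least $\delta$, which proves the claim.

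*Part 1, Step 1: two priors.* Let $k=\lceil\log n\rceil$. Markov's inequality for polynomials gives $|f'(0)|\le2k^2\sup_{[0,1]}|f|$ for degree at most $k$. The function $x$ is therefore at uniform distance at least $1/(2k^2)$ from the span of $1,x^2,\ldots,x^k$.

By the Hahn–Banach theorem, some signed measure of total variation one annihilates this span and integrates $x$ to at least $1/(2k^2)$. Doubling its negative and positive parts gives probability measures $\pi_0,\pi_1$ on $[0,1]$. They have equal moments of orders $2,\ldots,k$, and their means satisfy $\mu_1-\mu_0\ge k^{-2}$.

Let $R=\lfloor n^{p/2}\rfloor$ and $x_0=(\log n)^{-2}$. Under prior $j\in\{0,1\}$, draw $x_r/x_0$ independently from $\pi_j$, and draw independent sign vectors $u_r,v_r\in\{\pm1\}^n$, for $r\le R$. Set

$$
G=\sum_{r\le R}\sqrt{x_r/n}\;u_rv_r',\qquad \tau=\frac1n\sum_{r\le R}x_r,\qquad W=G+\sqrt{1-\tau}\;\Gamma,
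$$

where $\Gamma$ has independent standard normal entries. Generate cell $e$ from (6) with $h_X=h_Y=\frac12\sin W_e$. Given $(G,\tau)$, the cells are then independent and follow (6) with

$$
h_X=h_Y=H_e:=\tfrac12\exp\{-(1-\tau)/2\}\sin G_e .
$$

*Step 2: one factor is undetectable.* Let $\Lambda_x$ be the density of $\sqrt{x/n}\,uv'+\sqrt{1-x/n}\,\Gamma$ relative to that of $\Gamma$, where $u,v$ are random sign vectors. Write $z=\sqrt{xx'}/n$. For one entry with signs $s,s'$, a Gaussian integral shows that the inner product of the two likelihood ratios is

$$
(1-z^2)^{-1/2}\exp\{(zss'-z^2)/(1-z^2)\}.
$$

Multiplying over entries and averaging over signs gives $\mathbb E(\Lambda_x\Lambda_{x'})=\Psi(z)$, where

$$
\Psi(z)=(1-z^2)^{-n^2/2}\exp\Big\{-\frac{n^2z^2}{1-z^2}\Big\}\ \mathbb E\exp\Big\{\frac z{1-z^2}\sum_iu_i\sum_tv_t\Big\}.
$$

Gaussian comparison gives $\mathbb E\exp\{y|\sum_iu_i\sum_tv_t|\}\le2(1-y^2n^2)^{-1/2}$ for $0\le y<1/n$. So $\Psi$ is analytic and bounded by a constant on the complex disc $|z|\le1/(2n)$. It is also even. Cauchy's estimate yields

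$$
\mathbb E(\Lambda_x\Lambda_{x'})=\sum_{l\ge0}c_l(xx')^l,\qquad|c_l|\le C4^l .
$$

The coefficient of $z^2$ in $\Psi$ is $n^2/2-n^2+n^2/2=0$, so $c_1=0$.

Now mix $\Lambda_{2x}$ over $x/x_0\sim\pi_j$. In the squared $L^2$ distance between the two mixtures, the term $l=1$ vanishes because $c_1=0$. The other terms with $l\le k$ vanish by moment matching. The squared distance is thus at most $C\sum_{l>k}(16x_0^2)^l\le n^{-10}$ for large $n$.

*Step 3: all factors are undetectable.* For each $r$, the matrix $W$ has the law of

$$
\frac1{\sqrt2}\Big[\sqrt{\tfrac{2x_r}n}\,u_rv_r'+\sqrt{1-\tfrac{2x_r}n}\,\Gamma_1\Big]
+\Big[\sum_{r'\ne r}\sqrt{\tfrac{x_{r'}}n}\,u_{r'}v_{r'}'+\Big(\tfrac12-\sum_{r'\ne r}\tfrac{x_{r'}}n\Big)^{1/2}\Gamma_2\Big],
$$

with independent copies $\Gamma_1,\Gamma_2$ of $\Gamma$. The two brackets are independent. By Step 2, switching the prior of $x_r$ changes the law of $W$ by at most $n^{-5}$ in total variation. Switching all $R$ priors in turn shows that the two laws of the data are within $Rn^{-5}=o(1)$.

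*Step 4: the designs belong to the class.* By Hoeffding's inequality, with probability tending to one,

$$
\max_e|G_e|\le\delta:=C\sqrt{Rx_0\log n/n}.
$$

Each of $H$, $H/(1-H^2)$ and $-H^2/(1-H^2)$ is an entrywise function of $G$. These functions vanish at zero and are analytic and bounded on the complex unit disc, uniformly in $\tau$. Their Taylor coefficients are therefore bounded.

The $l$-th entrywise power of $G$ has rank at most $R^l$. By (7), its normalized Schatten $p$-norm is at most

$$
(R^{1/p-1/2}\delta)^l\le(C/\sqrt{\log n})^l .
$$

Sum over $l\ge1$, using the triangle inequality for this norm, or for its $p$-th power when $p<1$. This shows that $M$ and $\gamma$ are both in $\mathcal S_p$ with probability tending to one.

*Step 5: the estimands are separated.* A variance calculation gives $N^{-1}\|G\|_2^2=\tau+O_P(Rx_0/n^2)$. Under prior $j$ we have $\tau=(Rx_0/n)(\mu_j+O_P(R^{-1/2}))$. Also,

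$$
\frac{H_e^2}{1-H_e^2}=\frac{G_e^2}{4\exp(1)}\big(1+O(\delta^2)\big).
$$

Both $\delta^2$ and $R^{-1/2}$ are polynomially small in $n$, so

$$
\theta_{nT}=-\frac{Rx_0}{4\exp(1)\,n}\big(\mu_j+o_P(k^{-2})\big).
$$

The two centers differ by at least a constant times $n^{p/2-1}(\log n)^{-4}$. Consider the test that selects the center nearest to $\check\theta$. By Step 3, its error probability is at least $1/2-o(1)$ under one of the priors. Together with Step 4, this proves the bound for $\theta_{nT}$.

*Step 6: the population version.* Keep $R$, $x_r$ and the scaling $\sqrt{x_r/n}$, but draw $u_r,v_r\in\{\pm1\}^{n^3}$. Let $U_i$ and $V_t$ be i.i.d. uniform on $\{1,\ldots,n^3\}$. With probability $1-O(1/n)$ there are no ties among the $U_i$ or among the $V_t$. On that event the data have the same mixture law as before.

Steps 4 and 5 apply to the $n^3\times n^3$ table. Its normalized singular values are the $s_r$, and its average slope is $\theta$. The same testing argument completes the proof. ∎

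### A.4 Proofs for Section 4

**Proof of Theorem 4.** Let $\mu_e=\mathbb E(S_eY_e\mid U,V)$. If $M_e$ is invertible, then $F(M_e)'\mu_e=w_e\beta_{e,1}$. If $M_e$ is singular, then $\mu_e$ lies in its range and ${\rm adj}(M_e)M_e=0$, so $F(M_e)'\mu_e=0$.

By construction, $\sum_{j,l}q_e^{jl}B_e^{jl}=Q_e'(S_eY_e-\hat\mu_e)\le0$. Lemma 2 and (F1) therefore give $\|B\|\le C\sqrt{\bar n}$.

A Taylor expansion of $F$ at $\tilde M_e$ shows that the summand of $\hat\tau_Y$ has conditional mean

$$
F(M_e)'\mu_e-\mathbb E_e\langle M_e-\tilde M_e,B_e\rangle+O(|M_e-\tilde M_e|^2).
$$

On each half of the sample, the total error thus consists of a sum of bounded martingale differences, the term $-\langle M-\tilde M,B\rangle$, and a remainder $O(\|M-\tilde M\|_2^2)$. Lemma 1 gives

$$
\mathbb E\Big|\hat\tau_Y-N^{-1}\sum_ew_e\beta_{e,1}\Big|\le C\mathcal R(M).
$$

With $X_{e,1}$ in place of $Y_e$ we have $\mu_e=M_e\iota$ and $F(M_e)'\mu_e=w_e$. The same bound therefore holds for $\hat\tau_X-N^{-1}\sum_ew_e$. Taking the ratio proves the claim. ∎

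**Proof of Corollary 1.** Apply the definition of $\beta$-mixing successively to the periods of a subpanel, for each unit. This shows that the law of the subpanel is within $N\varpi(J)$, in total variation, of the law with independent cells and the same marginals. The estimator is bounded, so passing to that law costs at most $CN\varpi(J)$.

Each subpanel has at least $T/(2J)$ periods, and deleting columns cannot increase singular values. Its value of $\mathcal R$ is therefore at most $2J$ times that of the full panel. Apply Theorem 1 to each subpanel and average. ∎
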